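# Universal Rates without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert knows a classification task, and a learner has only unlabeled data. If the learner may ask arbitrary yes/no questions, then every VC class can be learned with error exponentially small in the number of answers. How much of this is due to the questions? We study *one-way* learning, in which the expert sends $n$ bits without hearing from the learner, and we prove that the value of interaction is all or nothing. For every concept class, either a one-way message matches every interactive learner, with the same number of bits and essentially twice the error, or one-way learning requires arbitrarily slow rates.

The first alternative holds for all classes without an infinite Littlestone tree and for all o-minimal classes, including neural networks of fixed architecture. The second already occurs in VC dimension two. For that class, one labeled example can give zero error where no prescribed amount of advice and unlabeled data does appreciably better than a coin flip. Questions of any prescribed length do not help. On countable domains we characterize the two alternatives by fractional chromatic numbers.

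## 1 Introduction

What does a learner gain from talking to an expert? Hanneke, Karbasi, Moran and Velegkas [HKMV22] answered this for a learner that holds unlabeled data and may ask arbitrary binary questions about the target. The optimal learning curve is arbitrarily fast, exponential, or arbitrarily slow. In particular, every VC class admits the rate $e^{-n}$, where passive learning generally gives only $1/n$.

This theory counts answers and treats questions as free. In its exponential-rate algorithm, a single question describes a set of labelings of exponentially many sample points. Adaptivity plays no essential role, since the learner is only asking for the position of the correct labeling in a list. The real function of the questions is to show the learner's data to the expert.

One might expect this to be unnecessary. The expert knows the data distribution, and a large sample gives the learner an accurate picture of a VC class under that distribution. Both parties therefore see nearly the same short list of candidates, and it remains only to agree on names for them. We show that such agreement is possible for the usual classes of learning theory, but not for all VC classes.

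### 1.1 The learning setting

Let $\mathcal X$ be a Polish space and let $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. As in [BHM⁺21], we assume that $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$. On a countable domain this is no restriction, because $\mathbb H$ may be replaced by its pointwise closure $\overline{\mathbb H}$. Algorithms are universally measurable.

For a distribution $P$ on $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$, write $\mathrm{er}(g)=P[g(x)\ne y]$. We call $P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$.

**Definition 1 (Protocols).** An *$(n,m)$-protocol* consists of a public random seed $\omega$ and a classifier $A(\omega,w,S)$ for each message $w\in\{0,1\}^n$ and each $S\in\mathcal X^m$. With $S\sim P_{\mathcal X}^m$ independent of $\omega$, its *interactive error* and *one-way error* are

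$$\mathcal I(A,P)=\mathbb E_\omega\,\mathbb E_S\,\min_w\ \mathrm{er}(A(\omega,w,S)),\qquad \mathcal E(A,P)=\mathbb E_\omega\,\min_w\ \mathbb E_S\ \mathrm{er}(A(\omega,w,S)).$$

A *learner* is a sequence of $(n,m_n)$-protocols $A_n$. The finite sample sizes $m_n$ may grow arbitrarily fast.

The two errors differ only in the order of a minimum and an expectation. The first describes the model of [HKMV22]. Indeed, $n$ answers select one of $2^n$ outputs, and conversely $n$ questions identify the output that does best on a large fresh sample.

In the second, the expert knows $P$ and $\omega$ but does not see $S$. A one-way protocol is thus a list of $2^n$ *unsupervised* algorithms, of which the expert recommends one. Private coins may be included in $\omega$, since revealing them cannot increase $\mathcal E$.

Sample sizes are fixed in advance, as in [HKMV24]. Some such condition is necessary: if the learner knew $P_{\mathcal X}$ exactly, both parties could generate the same sample from the seed.

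**Definition 2 (Rates).** A *rate* is a non-increasing function $R:(0,\infty)\to(0,1]$ that tends to zero. Below, the constants $C,c>0$ may depend on $P$.

- $\mathbb H$ is *one-way learnable at rate $R$* if some learner has $\mathcal E(A_n,P)\le CR(cn)$ for every realizable $P$ and all $n$.
- $\mathbb H$ is *not one-way learnable faster than $R$* if every learner has a realizable $P$ with $\mathcal E(A_n,P)\ge CR(cn)$ infinitely often.
- $R$ is the *optimal rate* if both statements hold.
- $\mathbb H$ admits *arbitrarily fast rates* if it is one-way learnable at every rate.
- $\mathbb H$ *requires arbitrarily slow rates* if, for every rate $R$ and every learner, some realizable $P$ has $\mathcal E(A_n,P)\ge R(n)$ infinitely often.

### 1.2 Main results

Our first result says that removing interaction either costs almost nothing or destroys every rate guarantee. The trees mentioned in this section are defined in Section 2.

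**Theorem 1 (All or nothing).** *For every class $\mathbb H$, exactly one of the following holds for one-way learning.*

1. *$\mathbb H$ admits arbitrarily fast rates.*
2. *$\mathbb H$ has optimal rate $e^{-n}$.*
3. *$\mathbb H$ requires arbitrarily slow rates.*

*Case 1 holds if and only if $\mathbb H$ has no infinite Littlestone tree. In cases 1 and 2, for every learner $(A_n)$ and every rate $R$ there is a learner $(B_n)$ such that, for every realizable $P$ and all sufficiently large $n$,*

$$\mathcal E(B_n,P)\le 2\,\mathcal I(A_n,P)+R(n).$$

The classification is unchanged if the learner may send $\ell(n)$ bits of questions, over any number of rounds, for any prescribed function $\ell$ (Lemma 1).

With unrestricted questions, cases 2 and 3 are separated by the existence of an infinite VCL tree [HKMV22]. The one-way boundary depends on a different structure.

**Definition 3 (Colorable classes).** Let $\mathbb F$ be a class on a countable domain. The vertices of the graph $G_m(\mathbb F,\varepsilon,\eta)$ are the sequences $((x_i,y_i))_{i\le m}$ consistent with some member of $\mathbb F$. Two sequences are adjacent if their points differ in at most $\eta m$ positions and their labels differ in more than $\varepsilon m$ positions.

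The fractional chromatic number $\chi_f$ is the infimum of all $\chi$ for which some random independent set contains each vertex with probability at least $1/\chi$. We call $\mathbb F$ *colorable* if for every $\varepsilon>0$ there is $\eta>0$ with

$$\sup_m\ \chi_f\big(G_m(\mathbb F,\varepsilon,\eta)\big)<\infty .$$

**Theorem 2 (Characterization).** *If $\mathcal X$ is countable, then $\mathbb H$ requires arbitrarily slow one-way rates if and only if $\overline{\mathbb H}$ is not a countable union of colorable classes.*

Our central result is that this boundary cuts through the VC classes.

**Theorem 3 (Interaction is necessary).** *There is a class $\mathbb H^\star$ of VC dimension two, on a countable domain, that requires arbitrarily slow one-way rates. Moreover, for all $n,m$ and $\beta>0$ there is a finite family $\mathcal P$ of $\mathbb H^\star$-realizable distributions such that:*

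1. *a fixed rule achieves error zero on every $P\in\mathcal P$ from one random labeled example;*
2. *every $(n,m)$-protocol $A$ has $\mathcal E(A,P)\ge \frac12-\beta$ for some $P\in\mathcal P$.*

The class $\mathbb H^\star$ is learnable at rate $e^{-n}$ from $n$ queries and at rate $1/n$ from $n$ labeled examples. It is learnable at no rate from $n$ bits of advice. Its exponential speedup therefore depends on the ability to point at individual examples.

For geometric classes the opposite is true. Call a class *o-minimal* if it has the form $\{x\mapsto \mathbb 1[(x,\theta)\in Z]:\theta\in\mathbb R^p\}$, where $Z\subseteq\mathbb R^{k+p}$ is definable in an o-minimal expansion of the real field. Examples include halfspaces, polynomial thresholds of fixed degree, and ReLU or sigmoid networks of fixed architecture with unrestricted weights [Wil96].

**Theorem 4 (Interaction is unnecessary for geometric classes).** *Suppose that $\mathbb H$ is o-minimal, or has VC dimension at most one on a countable domain. Then for every $\varepsilon\in(0,1/2)$ there is a list of $\mathrm{poly}(1/\varepsilon)$ deterministic unsupervised algorithms, each using $\mathrm{poly}(1/\varepsilon)$ points, such that on every realizable distribution one of them has expected error at most $\varepsilon$. The polynomials depend only on $\mathbb H$.*

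These classes are thus one-way learnable at rate $e^{-n}$, with distribution-free constants and no seed. The theorem also shows that dimension two is the smallest possible in Theorem 3.

### 1.3 Technical overview

For Theorem 1, any protocol with small error supplies names for the relevant classifiers, although the names may be very long. The learner rewrites its questions in terms of these names. The questions then range over a finite set, and the expert can sample them from the public seed without hearing them.

For Theorem 3, the data lie on two paths in a layered graph, one labeled $1$ and the other $0$. The learner can separate the paths perfectly, and needs only to be told which is which. Expansion makes decisions based on early layers nearly uncorrelated with decisions based on late layers. A Ramsey argument extends this to interleaved sets of layers. Every unsupervised algorithm then chooses between the paths almost at random as its sample varies.

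For Theorem 4, the expert describes a concept through its correlations with sets that can already be named. In an o-minimal class, these sets come from one dimension lower.

### 1.4 Related work

**Universal and interactive learning.** Universal rates were systematically developed in [BHM⁺21]. Arbitrary binary queries were studied in [KMT93], and their universal rates in [HKMV22]. Label queries were treated in [HKMV24]. The query models in these works place no limit on the description of a query.

**Learning with limited communication.** In [KLMY19] the parties exchange examples. In [Rag09] the learner has either no data or the same inputs as the encoder. The recent work [HJL⁺26] studies short codes for inputs, including codes built from a shared unlabeled sample.

The closest predecessor in spirit is compression with uncertain priors [JKKS11, HS16]. There, shared randomness gives message lengths independent of the size of the universe. Theorem 3 shows that the analogous statement fails for VC classes.

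**Techniques.** We use several known ideas.

- Agreement through shared randomness is standard in replicable learning [ILPS22, BGH⁺23].
- Colorings describe coding with side information [Wit76, HS16], and related graphs describe private learning [AMSY24].
- The use of Ramsey's theorem against a learner follows [ALMM19]. The inability of inner products to detect order is the stability of Hilbert space [KM81].
- Systems of unique paths are known to have VC dimension at most two [ADF⁺11]. Our layers are random Cayley expanders [AR94].
- Theorem 4 uses Scheffé sets [Yat85], diagonally shifted grids [Cha98], and the tree structure of classes of VC dimension one [Ben15].

## 2 Preliminaries

An *infinite Littlestone tree* for $\mathbb H$ is an infinite complete binary tree with a point of $\mathcal X$ at each node and labels $0,1$ on the two outgoing edges. Every finite path from the root must be consistent with a concept in $\mathbb H$. An *infinite VCL tree* is defined in the same way, except that a node at depth $k$ carries $k+1$ points and has one child for each of their labelings.

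For a finite labeled sample $\sigma$, the *version space* $\mathbb F_\sigma$ consists of the members of $\mathbb F$ consistent with $\sigma$.

**Theorem 5 ([BHM⁺21, Section 4]).** *If $\mathbb H$ has no infinite Littlestone tree, there is a universally measurable map $g$ from labeled samples to classifiers such that, for every realizable $P$,*

$$\Pr_{Z\sim P^s}[\mathrm{er}(g(Z))=0]\to1\qquad(s\to\infty).$$

**Theorem 6 ([HKMV22, Theorems 8, 10 and 11]).** *For learning with arbitrary binary queries:*

- *(a) an infinite Littlestone tree excludes rates faster than $e^{-n}$;*
- *(b) if there is no infinite VCL tree, the rate $e^{-n}$ is achievable;*
- *(c) an infinite VCL tree forces arbitrarily slow rates.*

*Parts (a) and (c) hold even if the learner knows $P_{\mathcal X}$.*

The algorithm in (b) reads at most $O(e^n)$ unlabeled points. Its outputs, indexed by the string of answers, form a learner with $\mathcal I(A_n,P)\le Ce^{-cn}$.

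Parts (a) and (c) apply to one-way learners. Indeed, given $P_{\mathcal X}$ and $\omega$, each bit of the best message is a function of the target, and hence a legal query.

We also use two standard inequalities. By [Hau95], if $\mathbb F$ has VC dimension $d$ and $\mu$ is any distribution, then a subset of $\mathbb F$ with pairwise distances $\mu(f\ne g)\ge\rho$ has size at most

$$e(d+1)(2e/\rho)^d. \tag{1}$$

By the bounded differences inequality [McD89], if $Z$ has $m$ independent coordinates and $\Gamma$ is a set of sequences, then the Hamming distance satisfies

$$\Pr[Z\in\Gamma]\cdot\Pr[\mathrm{dist}(Z,\Gamma)\ge t]\le e^{-t^2/(2m)}. \tag{2}$$

## 3 Arbitrarily Fast Rates

We begin with the first case of Theorem 1. Here one message, depending on $P$ but not on $n$, is enough. It describes a region in which a random classifier is more likely to be perfect than imperfect.

**Theorem 7.** *If $\mathbb H$ has no infinite Littlestone tree, then it admits arbitrarily fast one-way rates. Otherwise it is not one-way learnable faster than $e^{-n}$.*

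*Proof.* The second statement follows from Theorem 6(a). For the first, fix a rate $R$ and take $g$ from Theorem 5. Let $\mathcal U$ consist of the indicators of the sets in the algebra generated by a countable base of $\mathcal X$. This countable family approximates every measurable classifier under every distribution.

Enumerate the tuples $(s,y,u,r,\ell)$ with $s,\ell\in\mathbb N$, $y\in\{0,1\}^s$, $u\in\mathcal U$ and rational $r>0$. A message selects one of the first $2^n$ tuples. The learner repeats the following trial independently $N=\lceil 1/R(n)\rceil$ times.

1. Draw $s$ unlabeled points, attach the labels $y$, and apply $g$ to obtain a classifier $G$.
2. Estimate $P_{\mathcal X}(G\ne u)$ from $\ell$ fresh points, and accept $G$ if the estimate is at most $2r$.

It outputs the majority vote of the accepted classifiers. Its sample size is bounded by a function of $n$.

Fix a realizable $P$. By Theorem 5, there are $s$ and $y$ for which $p:=\Pr[\mathrm{er}(G)=0]>0$. Choose $r$ with $\Pr[0<\mathrm{er}(G)\le4r]\le p/4$, and then $u$ with $\mathrm{er}(u)\le r$. Choose $\ell$ so that the estimate is off by more than $r$ with probability at most $p/8$.

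When the estimate is within $r$, every $G$ of error zero is accepted, and every accepted $G$ has error at most $4r$. A trial therefore accepts a perfect classifier with probability at least $7p/8$, and an imperfect one with probability at most $3p/8$.

By Hoeffding's inequality, perfect classifiers form a strict majority of those accepted, except with probability at most

$$e^{-Np^2/8}\le 8R(n)/p^2.$$

When they do, the vote has error zero. Our tuple is available for all large $n$, which proves the claim. ∎

## 4 Exponential Rates

We first show that any one-way rate can be improved to the interactive one. We then construct protocols for geometric classes.

### 4.1 Questions of bounded length can be removed

A *dialogue* is a protocol together with a question $q(\omega,S)$ taking values in a fixed finite set $Q$. Its error is

$$\mathcal D(A,P)=\mathbb E\Big[\min_w\ \mathbb E\big[\mathrm{er}(A(\omega,w,S))\mid\omega,q\big]\Big].$$

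This covers conversations with any number of rounds in which the learner sends at most $\ell$ bits and receives at most $n$. The question $q$ is then the learner's complete table of responses, for which there are finitely many possibilities.

**Lemma 1.** *For every dialogue $A$ and $\delta>0$, there is a protocol $B$ with the same message length such that $\mathcal E(B,P)\le\mathcal D(A,P)+\delta$ for all $P$.*

*Proof.* Order $Q$. Given $\omega$, let $\pi$ be the law of $q(\omega,S)$ and let $F$ be its distribution function. Add a uniform $U\in[0,1]$ to the seed, and set $q^*=\min\{q:F(q)\ge U\}$. Then $q^*$ has law $\pi$. The expert can compute $q^*$, and sends the best reply $w$ to $(\omega,q^*)$.

The learner draws $2N$ independent samples of the original size. From the first $N$ it computes the empirical distribution function $\hat F$ and sets $\hat q=\min\{q:\hat F(q)\ge U\}$. Among the other $N$ it takes the first $S$ with $q(\omega,S)=\hat q$, and outputs $A(\omega,w,S)$. If there is no such sample, it outputs a constant.

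We have

$$\Pr[\hat q\ne q^*]\le\sum_q\mathbb E|\hat F(q)-F(q)|\le |Q|/\sqrt N.$$

The probability that none of the last $N$ samples produces $q^*$ is $\mathbb E\sum_q\pi(q)(1-\pi(q))^N\le|Q|/N$. If one does, the first such sample has the conditional law of $S$ given $\omega$ and $q=q^*$. Hence

$$\mathcal E(B,P)\le\mathcal D(A,P)+|Q|/\sqrt N+|Q|/N.$$

It remains to take $N$ large. ∎

### 4.2 Faster than arbitrarily slow is at least exponential

The next lemma combines the short list of an interactive protocol with the names supplied by a one-way protocol. The length of those names affects only the sample size.

**Lemma 2.** *Let $A$ be a protocol with $n$-bit messages, let $C$ be any protocol, and let $\delta>0$. There is a protocol $B$ with $n$-bit messages such that, for all $P$,*

$$\mathcal E(B,P)\le2\,\mathcal I(A,P)+\mathcal E(C,P)+\delta.$$

*Proof.* We construct a dialogue whose seed consists of independent seeds $\omega,\omega'$ for $A$ and $C$. The learner draws $S$ and forms the classifiers $g_w=A(\omega,w,S)$. For each message $j$ of $C$, put

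$$\alpha_j=\mathbb E_{S'}\,\mathrm{er}(C(\omega',j,S')),\qquad \Delta(w,j)=\Pr_{S',X}\big[g_w(X)\ne C(\omega',j,S')(X)\big].$$

The finitely many numbers $\Delta(w,j)$ can be estimated from fresh unlabeled data. With a sample size independent of $P$, the largest estimation error $\zeta$ satisfies $\mathbb E\zeta\le\delta/4$.

Let $j(w)$ minimize the estimate of $\Delta(w,\cdot)$. The learner's question is the table $(j(w))_w$. On receiving $w$, it outputs $C(\omega',j(w),S'')$ for a fresh sample $S''$. The error of this dialogue is $\mathbb E\min_w\alpha_{j(w)}$.

If $j^*$ minimizes $\alpha_j$, the triangle inequality gives

$$\alpha_{j(w)}\le \mathrm{er}(g_w)+\Delta(w,j(w))\le\mathrm{er}(g_w)+\Delta(w,j^*)+2\zeta\le2\,\mathrm{er}(g_w)+\alpha_{j^*}+2\zeta.$$

Minimize over $w$, take expectations, and apply Lemma 1 with $\delta/2$. ∎

*Proof of Theorem 1.* The three cases are mutually exclusive. Suppose that case 3 fails. Then there are a rate $R_0$ and a learner $(C_n)$ such that every realizable $P$ has $\mathcal E(C_n,P)<R_0(n)$ for all large $n$.

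Given $(A_n)$ and $R$, choose $n'\ge n$ with $R_0(n')\le R(n)/2$. Lemma 2, applied to $A_n$, $C_{n'}$ and $\delta=R(n)/2$, gives the stated comparison.

By Theorem 6(c), $\mathbb H$ has no infinite VCL tree. Applying the comparison to the learner of Theorem 6(b), with $R(n)=e^{-n}$, shows that $\mathbb H$ is one-way learnable at rate $e^{-n}$. Theorem 7 now places $\mathbb H$ in case 2 if it has an infinite Littlestone tree, and in case 1 otherwise. The same theorem excludes case 3 for classes with no such tree. ∎

### 4.3 Geometric classes

Call a class $\mathbb F$ *nameable* if there is a constant $a$ with the following property. For every $\varepsilon\in(0,1/2)$ there are at most $\varepsilon^{-a}$ deterministic algorithms $A_j$, each using at most $\varepsilon^{-a}$ unlabeled points, such that every distribution $\mu$ on $\mathcal X$ and every $f\in\mathbb F$ satisfy

$$\min_j\ \mathbb E_{S}\ \mu(A_j(S)\ne f)\le\varepsilon .$$

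Nameability is preserved by subclasses, finite unions, and pullbacks along a fixed Borel map. It is also preserved by Boolean combinations of $r$ classes, for fixed $r$: name each component to accuracy $\varepsilon/r$.

Say that $\mathbb D$ *separates* $\mathbb F$ if, for all $f,g\in\mathbb F$, some $D\in\mathbb D$ equals $1$ on $\{f>g\}$ and $0$ on $\{f<g\}$.

**Lemma 3.** *If a measurable class $\mathbb F$ has finite VC dimension and is separated by a nameable class, then $\mathbb F$ is nameable.*

*Proof.* Let $d$ be the VC dimension. Let $A_1,\dots,A_M$ name the separating class to accuracy $\varepsilon/8$. Fix $\mu$, and define

$$\phi_j(x)=2\,\mathbb E_S[A_j(S)(x)]-1,\qquad t(f)=\Big(\int f\phi_j\,d\mu\Big)_{j\le M}\in[-1,1]^M.$$

If $D$ separates $f$ and $g$, then $\int(f-g)(2D-1)\,d\mu=\mu(f\neq g)$. Some $\phi_j$ is within $\varepsilon/4$ of $2D-1$ in $L^1(\mu)$. Therefore

$$\mu(f\ne g)-\varepsilon/4\le\|t(f)-t(g)\|_\infty\le\mu(f\ne g). \tag{3}$$

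**The name of a target $h$.** Put $\rho=\varepsilon/(4(M+1))$, and consider the grids $2s\rho+(\varepsilon/2)\mathbb Z$ for $s=0,\dots,M$. A real number is at distance less than $\rho$ from at most one of them. Thus there is an $s$ for which all $M$ coordinates of $t(h)$ are at distance at least $\rho$ from the $s$-th grid.

This grid divides $\mathbb R^M$ into cells of side $\varepsilon/2$. The *depth* of a vector is the least distance of one of its coordinates from the grid. Number the cells meeting $[-1,1]^M$, in a fixed way, by positive integers at most $(5/\varepsilon)^M$.

Let $Z$ be the set of numbers of cells that contain some $t(f)$ of depth at least $\rho/2$. Such vectors in distinct cells are at distance at least $\rho$. By (1) and (3), $|Z|\le e(d+1)(2e/\rho)^d$.

Let $z$ be the number of the cell of $t(h)$. At most $|Z|M\log_2(5/\varepsilon)$ primes divide one of the differences $z-z'$ with $z'\in Z\setminus\{z\}$. Hence some prime $p\le\mathrm{poly}(1/\varepsilon)$ divides none of them. The name of $h$ is $(s,p,z\bmod p)$. It lies in a set of polynomial size that does not depend on $\mu$ or $h$.

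**The algorithm attached to a name.** Draw independent pairs $(S_i,X_i)_{i\le r}$, each consisting of a sample for the $A_j$ and one further point. Set

$$\hat t(f)_j=\frac1r\sum_{i\le r}f(X_i)\big(2A_j(S_i)(X_i)-1\big).$$

Output an $f\in\mathbb F$ for which $\hat t(f)$ has depth at least $3\rho/4$ and lies in a cell with the given residue modulo $p$. If there is none, output a constant. The condition depends only on the labels of $X_1,\dots,X_r$, so the Jankov–von Neumann theorem provides a universally measurable choice.

As $(f,j)$ varies, Sauer's lemma allows at most $M(r+1)^d$ vectors of summands. By the VC inequality, some $r=\mathrm{poly}(1/\varepsilon)$ ensures

$$\sup_f\|\hat t(f)-t(f)\|_\infty\le\rho/4$$

with probability at least $1-\varepsilon/4$.

On this event, $h$ meets the condition. For any $f$ meeting it, $t(f)$ has depth at least $\rho/2$ and lies in the same cell as $\hat t(f)$. That cell belongs to $Z$, so by the choice of $p$ it is the cell of $t(h)$. Now (3) gives $\mu(f\ne h)\le3\varepsilon/4$. The expected error is therefore at most $\varepsilon$. ∎

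*Proof of Theorem 4.* It suffices to prove nameability, since a realizable $P$ admits $h\in\mathbb H$ with $\mathrm{er}(h)\le\varepsilon/2$.

**O-minimal classes.** We use three facts from [vdD98]. Definable sets are Borel, definable families have finite VC dimension, and the members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components.

We induct on the dimension $k$ of the domain. The case $k=0$ is trivial. For $k\ge1$, write $x=(x',t)\in\mathbb R^{k-1}\times\mathbb R$. The fiber of a concept over $x'$ has at most $r$ components, for a fixed $r$.

Let $U_i$ consist of the pairs $(x',t)$ for which $t$ is at most some point of the $i$-th component. Let $L_i$ be $U_i$ with that component removed from each fiber. As the concept varies, these form definable families with downward closed fibers, and the concept equals $\bigcup_{i\le r}(U_i\setminus L_i)$. It is therefore enough to treat a definable family $\mathbb F$ with downward closed fibers.

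For $f,g\in\mathbb F$, let $D_{f,g}$ be the set of $x'$ over which the fiber of $f$ contains that of $g$. These sets form a definable family in $\mathbb R^{k-1}$, which is nameable by induction. Downward closed subsets of $\mathbb R$ are nested, so the sets $D_{f,g}\times\mathbb R$ separate $\mathbb F$. Lemma 3 completes the induction.

**VC dimension one.** After adding a fixed concept modulo two, we may assume that $0\in\mathbb H$. Since no pair of points is shattered, any two of the sets $\{h\in\mathbb H:h(x)=1\}$ are nested or disjoint. There is therefore a linear order $\preceq$ on $\mathbb H$ in which all these sets are intervals. This follows by induction for finite classes, and by compactness in general.

Put $D_f=\max_{f'\preceq f}f'$. If $f\prec g$, then $D_f=1$ on $\{f>g\}$, and the interval property gives $D_f=0$ on $\{f<g\}$. So the $D_f$ and their complements separate $\mathbb H$. The $D_f$ form a chain, which is separated by the two constant classifiers. Two applications of Lemma 3 finish the proof. ∎

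## 5 Arbitrarily Slow Rates

We first relate colorability to distribution-free one-way learning and prove Theorem 2. We then construct the class of Theorem 3. Throughout this section the domain is countable.

### 5.1 Colorings and protocols

A *finite task* for $\mathbb F$ is a finitely supported distribution on which some member of $\mathbb F$ has error zero.

**Lemma 4.** *The following are equivalent.*

- *(a) $\mathbb F$ is colorable.*
- *(b) For every $\varepsilon>0$, some protocol has one-way error at most $\varepsilon$ on all $\mathbb F$-realizable distributions.*
- *(c) For every $\varepsilon>0$, some protocol has one-way error at most $\varepsilon$ on all finite tasks for $\mathbb F$.*

*Proof.* Clearly (b) implies (c).

**(c) implies (a).** Take an $(n,m_0)$-protocol $A$ with error at most $\varepsilon/8$, and put $\eta=\varepsilon/(2(m_0+1))$. Fix $m$. Each vertex $z$ of $G_m(\mathbb F,\varepsilon,\eta)$ has an empirical distribution $P_z$, which is a finite task. Let $\Gamma(\omega,w)$ be the set of $z$ for which $A(\omega,w,\cdot)$ has expected error at most $\varepsilon/4$ under $P_z$.

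Suppose that $z$ and $z'$ are adjacent. Generate a sample and a test point for both by drawing the same $m_0+1$ uniform positions. With probability greater than $\varepsilon-(m_0+1)\eta=\varepsilon/2$, all points agree and the test labels differ. One of the two runs then errs. Thus $\Gamma(\omega,w)$ is independent.

By Markov's inequality, each $z$ belongs to some $\Gamma(\omega,w)$ with probability at least $1/2$ over $\omega$. Choosing $w$ uniformly shows that $\chi_f\le2^{n+1}$ for every $m$.

**(a) implies (b).** Given $\varepsilon$, choose $\eta\le\varepsilon$ and a finite $\chi>\sup_m\chi_f(G_m(\mathbb F,\varepsilon,\eta))$. This is possible because decreasing $\eta$ only removes edges. Choose $m,n$ with

$$2\chi e^{-\eta^2m/8}\le\varepsilon,\qquad e^{-2^n/(2\chi)}\le\varepsilon .$$

The seed consists of a uniform position $i\in[m]$ and independent copies $(\Gamma_w)_{w\in\{0,1\}^n}$ of a random independent set covering each vertex with probability at least $1/\chi$.

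The learner has $m-1$ unlabeled points. To classify $x$, it inserts $x$ at position $i$. It finds the first $z'\in\Gamma_w$, in a fixed enumeration, whose points differ from this sequence in at most $\eta m/2$ positions. It predicts the $i$-th label of $z'$, or $0$ if no such $z'$ exists.

For realizable $P$, a sample $Z\sim P^m$ is almost surely a vertex. Hence $\mathbb E\,P^m(\Gamma_w)\ge1/\chi$, and $P^m(\Gamma_w)\ge1/(2\chi)$ with probability at least $1/(2\chi)$. Except with probability $\varepsilon$, the expert can choose such a $w$, without looking at $i$.

The inserted sequence with its true labels is a sample $Z\sim P^m$ independent of the seed. By (2), except with probability $\varepsilon$ it is within distance $\eta m/2$ of some $z''\in\Gamma_w$. Then $z'$ exists, and the points of $z'$ and $z''$ differ in at most $\eta m$ positions. Since $\Gamma_w$ is independent, their labels differ in at most $\varepsilon m$ positions. Averaging over $i$, the total error is at most $3\varepsilon+\eta/2\le4\varepsilon$. ∎

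### 5.2 From hard version spaces to slow rates

We build a single hard distribution in stages. Each stage defeats one message length, and the later stages have too little mass to be noticed at that length.

**Lemma 5.** *Suppose that $\mathbb K\subseteq\overline{\mathbb H}$ is nonempty and that no nonempty version space of $\mathbb K$ is colorable. Then $\mathbb H$ requires arbitrarily slow one-way rates.*

*Proof.* Fix a learner $(A_n)$ and a rate $R$. We construct finite tasks $P_i$, masses $1=r_1>r_2>\cdots$, and integers $n_1<n_2<\cdots$. Let $\sigma_i$ be the union of the supports of $P_1,\dots,P_{i-1}$. We maintain that $\mathbb K_{\sigma_i}\neq\emptyset$.

By Lemma 4, there is $\varepsilon_i>0$ such that every protocol has error greater than $\varepsilon_i$ on some finite task for $\mathbb K_{\sigma_i}$. Choose $n_i>n_{i-1}$ with $R(n_i)\le r_i\varepsilon_i/2$. Put $Q_i=\sum_{j<i}(r_j-r_{j+1})P_j$, a measure of mass $1-r_i$.

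Given unlabeled samples from a distribution $P'$, one can generate unlabeled samples from $Q_i+r_iP'$ and run $A_{n_i}$ on them. This defines a protocol whose one-way error on $P'$ is at most $\mathcal E(A_{n_i},Q_i+r_iP')/r_i$. So there is a finite task $P_i$ for $\mathbb K_{\sigma_i}$ with

$$\mathcal E(A_{n_i},Q_i+r_iP_i)>r_i\varepsilon_i.$$

Set $r_{i+1}=r_i\varepsilon_i/(2(m_{n_i}+1))$. The version space $\mathbb K_{\sigma_{i+1}}$ is nonempty, so the construction continues.

Let $P=\sum_i(r_i-r_{i+1})P_i$. Each $\sigma_i$ is consistent with a member of $\overline{\mathbb H}$, and hence with a member of $\mathbb H$. That concept has error at most $r_i$. Since $r_i\to0$, the distribution $P$ is realizable.

Finally, $P$ is within total variation distance $r_{i+1}$ of $Q_i+r_iP_i$. For a fixed seed and message, the expected error is the probability of an event determined by $m_{n_i}+1$ draws. Therefore

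$$\mathcal E(A_{n_i},P)\ge r_i\varepsilon_i-(m_{n_i}+1)r_{i+1}\ge R(n_i)$$

for every $i$. ∎

*Proof of Theorem 2.* Suppose that $\overline{\mathbb H}=\bigcup_i\mathbb F_i$ with each $\mathbb F_i$ colorable. By compactness, each realizable $P$ has a classifier of error zero in $\overline{\mathbb H}$, and so is realizable by some $\mathbb F_i$.

For each $k$, Lemma 4 gives protocols of error at most $1/k$ for $\mathbb F_1,\dots,\mathbb F_k$. Merge them by including the index of the class in the message. The merged protocol uses $n_k$ bits, and we may assume that $n_k$ is strictly increasing. Use it for $n_k\le n<n_{k+1}$. Every realizable $P$ then eventually has error below the rate that equals $\min(1,2/k)$ on $[n_k,n_{k+1})$. So $\mathbb H$ does not require arbitrarily slow rates.

Conversely, suppose that there is no such decomposition. Remove from $\overline{\mathbb H}$ every version space that is a countable union of colorable classes, and let $\mathbb K$ be what remains. There are countably many version spaces, so the removed part is itself a countable union of colorable classes. Hence $\mathbb K\ne\emptyset$.

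Subclasses of colorable classes are colorable. If $\mathbb K_\sigma$ is colorable, it follows that $\overline{\mathbb H}_\sigma$ is a countable union of colorable classes. It was therefore removed, and $\mathbb K_\sigma=\emptyset$. Lemma 5 now applies. ∎

### 5.3 A class of VC dimension two

We need a layered graph with two properties. Two vertices must determine the path between them, which bounds the VC dimension. Nevertheless, the past and future of a random path must be nearly uncorrelated.

**The graph.** For large $N$, let $V=\mathbb F_2^{N^2}$ and $M=N^5$. There are vectors $s_{i,a}\in V$, for $i\in[N-1]$ and $a\in[M]$, such that:

- **(U)** the sums $\sum_i s_{i,a_i}$ are distinct for distinct sequences $(a_i)\in[M]^{N-1}$;
- **(B)** $\big|\frac1M\sum_a(-1)^{\xi\cdot s_{i,a}}\big|\le 1/N$ for every $i$ and every nonzero $\xi\in V$.

Indeed, for independent uniform vectors, (U) fails with probability at most $M^{2N}2^{-N^2}$. By Hoeffding's inequality, (B) fails with probability at most $2N2^{N^2}e^{-N^3/2}$. Both bounds tend to zero. Fix such vectors for each sufficiently large $N$.

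Let $\mathcal X_N=[N]\times V$. A *path* is a sequence $b=(b_1,\dots,b_N)$ in $V$ with $b_{i+1}-b_i\in\{s_{i,a}:a\in[M]\}$. We identify it with the set $\{(i,b_i):i\in[N]\}$. Let $\mathbb H_N$ be the class of indicators of paths.

The class $\mathbb H_N\cup\{0\}$ has VC dimension at most two. Two points in the same layer cannot both be labeled $1$. For three points in increasing layers, (U) shows that all paths through the outer two agree between them. Thus the patterns $111$ and $101$ cannot both occur.

**Random paths.** Let $b,b'$ be independent paths, each with a uniform starting point and independent uniform steps. Call them *unlinked* if no path meets both. Each $b'_j$ is uniform, and at most $M^N$ vertices of layer $j$ share a path with a given vertex. Hence

$$\Pr[b,b'\text{ are unlinked}]\ge1-N^2M^N2^{-N^2}\ge\tfrac12 \tag{4}$$

for large $N$. Write $W_i=(b_i,b'_i)$.

**Lemma 6.** *Let $f$ be a function of $W_1,\dots,W_i$ and $g$ a function of $W_{i+1},\dots,W_N$. If $|f|,|g|\le1$ and $\mathbb Ef=0$, then $|\mathbb E fg|\le1/N$.*

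*Proof.* The sequence $(W_i)$ is a Markov chain with uniform marginals on $V^2$. Put $\tilde f=\mathbb E[f\mid W_i]$ and $\tilde g=\mathbb E[g\mid W_{i+1}]$. Then $\mathbb Efg=\langle\tilde f,T\tilde g\rangle$, where $T$ is the $i$-th transition operator.

The characters of $V^2$ diagonalize $T$. By (B), the eigenvalue of each nontrivial character has absolute value at most $1/N$. The claim follows because $\tilde f$ has mean zero and both functions have $L^2$ norm at most one. ∎

Lemma 6 concerns sets of layers of which one precedes the other. The layers seen in two independent samples are interleaved instead. The next lemma finds a set of layers on which this makes almost no difference.

**Lemma 7.** *For every $k\in\mathbb N$ and $\gamma\in(0,1)$, the following holds for all sufficiently large $N$. Let $u_J$, indexed by the $k$-subsets $J$ of $[N]$, be vectors of norm at most one in a real Hilbert space. Suppose that*

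$$\langle u_J,u_{J'}\rangle\le\gamma\qquad\text{whenever }\max J<\min J'.$$

*Then there is $I\subseteq[N]$ with $|I|\ge k^2/\gamma$ such that the average $\bar u$ of the $u_J$ over $J\subseteq I$ satisfies $\|\bar u\|^2\le3\gamma$.*

*Proof.* Put $\delta=\gamma/(5k^2)$ and $L=\lceil16/\delta^2\rceil$. The *pattern* of a disjoint pair $(J,J')$ is the word that records, in increasing order, which of the two sets contains each element of $J\cup J'$.

Color each $2k$-subset of $[N]$ by the list of values $\lfloor\langle u_J,u_{J'}\rangle/\delta\rfloor$ over its splittings $(J,J')$, indexed by pattern. The number of colors depends only on $k$ and $\gamma$. By Ramsey's theorem, for large $N$ there is a homogeneous set $I$ with $|I|\ge\max(k^2/\gamma,\,2k+2^L)$. Thus there are numbers $\alpha_\tau$ with

$$|\langle u_J,u_{J'}\rangle-\alpha_\tau|\le\delta$$

for all disjoint $J,J'\subseteq I$ of pattern $\tau$.

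We claim that $|\alpha_\tau-\alpha_{\tau'}|\le3\delta$ if $\tau'$ arises from $\tau$ by exchanging two adjacent, different letters. Fix the other $2k-2$ elements in $I$, leaving a block $T$ of $2^L$ elements of $I$ at the position of the exchange. Let $J_0,J_0'$ be the fixed parts of the two sets. For $t\in T$, put

$$p_t=u_{J_0\cup\{t\}},\qquad q_t=u_{J_0'\cup\{t\}}.$$

After possibly interchanging $\tau$ and $\tau'$, the product $\langle p_t,q_{t'}\rangle$ is within $\delta$ of $\alpha_\tau$ for $t<t'$, and within $\delta$ of $\alpha_{\tau'}$ for $t>t'$.

For a dyadic sub-block $D$ of $T$, let $c_D=(p_D,q_D)$ be the average of $(p_t,q_t)$ over $D$. If $D_0,D_1$ are its left and right halves, then

$$\tfrac12\big(\|c_{D_0}\|^2+\|c_{D_1}\|^2\big)-\|c_D\|^2=\tfrac14\|c_{D_0}-c_{D_1}\|^2 .$$

Average this identity over the blocks at each level, and sum over the $L$ levels. The left side telescopes to at most $2$. So some block has $\|c_{D_0}-c_{D_1}\|^2\le8/L$. For that block,

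$$\begin{aligned}|\alpha_\tau-\alpha_{\tau'}|&\le2\delta+|\langle p_{D_0},q_{D_1}\rangle-\langle p_{D_1},q_{D_0}\rangle|\\&\le2\delta+\|p_{D_0}-p_{D_1}\|+\|q_{D_0}-q_{D_1}\|\\&\le2\delta+4/\sqrt L\le3\delta .\end{aligned}$$

This proves the claim.

Every pattern is reached in at most $k^2$ exchanges from the pattern in which $J$ precedes $J'$. Hence all disjoint $J,J'\subseteq I$ satisfy

$$\langle u_J,u_{J'}\rangle\le\gamma+2\delta+3k^2\delta\le2\gamma .$$

Two independent uniform $k$-subsets of $I$ intersect with probability at most $k^2/|I|\le\gamma$. Averaging over both subsets gives $\|\bar u\|^2\le3\gamma$. ∎

We can now define the hard distributions. For nonempty $I\subseteq[N]$ and unlinked paths $b,b'$, let $P_{I,b,b'}$ choose $j\in I$ uniformly and return $((j,b_j),1)$ or $((j,b'_j),0)$ with equal probability. The indicator of $b$ has error zero. Let $\mathcal P_N$ be the family of these distributions.

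**Theorem 8.** *For all $n,m$ and $\beta>0$, and all sufficiently large $N$, every $(n,m)$-protocol $A$ has $\mathcal E(A,P)\ge\frac12-\beta$ for some $P\in\mathcal P_N$.*

*Proof.* Let $k=m+1$, and choose $\gamma\in(0,1)$ with $\sqrt{3\gamma2^n}+\gamma\le\beta$. Take $N\ge1/\gamma$ large enough for (4) and Lemma 7.

For layers $\mathbf j=(j_0,\dots,j_m)$ and any paths $b,b'$, form a sample $S$ whose $i$-th point is $(j_i,b_{j_i})$ or $(j_i,b'_{j_i})$ according to independent fair coins, for $1\le i\le m$. Define

$$F_{\mathbf j}(\omega,w,b,b')=\mathbb E_{\mathrm{coins}}\Big[A(\omega,w,S)(j_0,b_{j_0})-A(\omega,w,S)(j_0,b'_{j_0})\Big].$$

This number lies in $[-1,1]$ and depends on the paths only through the layers in $\mathbf j$. Interchanging $b$ and $b'$ preserves the law of $S$, and so changes the sign of $F_{\mathbf j}$.

For a $k$-set $J$, let $u_J$ be the average of $F_{\mathbf j}$ over the orderings of $J$. Regard $u_J$ as a vector in $L^2(\omega,w,b,b')$, where $w$ is uniform and $b,b'$ are independent random paths, not conditioned on being unlinked.

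For each fixed $(\omega,w)$, antisymmetry shows that $u_J$ has mean zero. Lemma 6 then gives $\langle u_J,u_{J'}\rangle\le1/N\le\gamma$ whenever $J$ precedes $J'$. Take $I$ and $\bar u$ from Lemma 7. The set $I$ depends on the protocol, but not on the seed, the message, or the paths.

Let $\bar F$ be the average of $F_{\mathbf j}$ over $\mathbf j\in I^k$. A uniform tuple has a repeated entry with probability at most $k^2/(2|I|)\le\gamma/2$, so $|\bar F-\bar u|\le\gamma$ pointwise. Consequently,

$$\mathbb E_{b,b'}\,\mathbb E_\omega\max_w|\bar F|\le\Big(\mathbb E_{b,b',\omega}\sum_w\bar u^2\Big)^{1/2}+\gamma\le\sqrt{3\gamma2^n}+\gamma\le\beta .$$

By (4), some unlinked pair has $\mathbb E_\omega\max_w|\bar F|\le2\beta$. Under the corresponding $P=P_{I,b,b'}$, the expected error of $A(\omega,w,\cdot)$ is exactly $\frac12-\frac12\bar F(\omega,w,b,b')$. Thus $\mathcal E(A,P)\ge\frac12-\beta$. ∎

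It remains to arrange the classes $\mathbb H_N$ in a tree without increasing the VC dimension.

*Proof of Theorem 3.* Let $\Sigma$ be the countable set of pairs $(N,b)$ with $b$ a path in $\mathcal X_N$. The domain consists of the triples $(v,N,x)$, where $v$ is a finite word over $\Sigma$ and $x\in\mathcal X_N$. For an infinite word $\theta$, define

$$h_\theta(v,N,x)=1\iff\theta\text{ begins with }v\text{ followed by some }(N,b)\text{ with }x\in b.$$

Let $\mathbb H^\star=\{h_\theta:\theta\in\Sigma^{\mathbb N}\}$.

**VC dimension.** Suppose that a concept labels both $(v,N,x)$ and $(v',N',x')$ by $1$, where $(v,N)\ne(v',N')$. Then one word, say $v'$, extends $v$ followed by some $(N,b)$ with $x\in b$. Every concept that labels the second point $1$ therefore labels the first point $1$, and the pair is not shattered.

A shattered set thus lies in one copy of $\mathcal X_N$, where the class restricts to $\mathbb H_N\cup\{0\}$. So the VC dimension is at most two.

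**Slow rates.** Suppose that $h_\theta$ is consistent with a finite sample $\sigma$. Take a prefix $v$ of $\theta$ longer than all words occurring in $\sigma$. Every infinite extension of $v$ is consistent with $\sigma$. Hence $\mathbb H^\star_\sigma$ realizes $\mathbb H_N$ on the copy indexed by $(v,N)$, for every $N$.

By Theorem 8 and Lemma 4, this version space is not colorable. Lemma 5, with $\mathbb K=\mathbb H^\star$, gives arbitrarily slow rates. By Theorem 4, the VC dimension is then exactly two.

**The finite family.** Take $\mathcal P=\mathcal P_N$, for large $N$, on the copy of $\mathcal X_N$ at the empty word. Theorem 8 gives part 2. For part 1, given one labeled example $(x,y)$, predict $y$ at each point that shares a path with $x$, and $1-y$ elsewhere. Since the two paths carrying the distribution are unlinked, this rule has error zero. ∎

**Remark (Shared random examples).** Suppose that both parties also see $s\ge1$ labeled examples drawn from $P$. Give weight $1/(2s)$ to a hard distribution above, and put the remaining weight on a fixed point, labeled $0$, in another copy at the empty word. With probability at least $1/2$, all shared examples equal that point. Conditionally on this event, the parties are running an ordinary protocol. The simulation in Lemma 5 and Theorem 8 with $\beta=1/10$ then give worst-case error at least $1/(10s)$, whatever $n$ and $m$ are. For $\mathbb H^\star$, advice and unlabeled data together therefore improve the passive minimax rate by at most a constant factor.

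## 6 Conclusion

An expert who knows the task can replace interaction by a single message of the same length whenever one-way learning has any rate at all. This includes the standard geometric classes. It does not include all VC classes: for some, a party must show an example, and no conversation of prescribed length is a substitute.

Three questions remain open. Theorem 2 is proved only for countable domains, and a combinatorial description of the boundary on general Polish spaces is missing. Lemma 2 uses a public seed, and we do not know whether Theorem 1 holds without one. Finally, the domain in Theorem 8 has tower size in $m$. It would be interesting to determine the smallest domain on which such a separation occurs.
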